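# Analog Secret Sharing with an Order-Optimal Privacy–Accuracy Trade-Off under Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the evaluation of a degree-$D$ polynomial on real data by servers that use floating-point arithmetic, any $t$ of which may collude. Soleymani, Mahdavifar, and Avestimehr introduced an analog version of Shamir's scheme for this task and derived a trade-off between privacy and accuracy. We determine the optimal order of this trade-off for linear protocols. For data bounded by $r$, distinguishing advantage $\eta$, and $v$ bits of precision, we construct a protocol with at most $(1+\varepsilon)Dt+1$ servers and error $O_{D,\varepsilon}\big((\sqrt t\,r/\eta)^D2^{-v}\big)$. For $D\ge2$, no linear protocol has error of smaller order, whatever its noise distribution and number of servers. Some extra servers are necessary: for $D\geq3$, every linear protocol with $Dt+1$ servers loses a factor exponential in $t$. The construction also tolerates a constant fraction of worst-case stragglers with a constant-factor loss in accuracy. It replaces Shamir's random polynomial by a random holomorphic function on a Riemann surface glued according to an expander graph.

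## I. Introduction

Computations on large datasets are routinely delegated to servers that the owner of the data does not control. The owner wants an accurate result and a guarantee that no small group of servers learns much about the data. Over a finite field, Shamir's scheme [2] provides both. If the data is the constant term of a random polynomial of degree $t$, then $Dt+1$ servers can evaluate any degree-$D$ polynomial on it, and any $t$ of them learn nothing [3].

Soleymani, Mahdavifar, and Avestimehr [1] moved this scheme to the complex numbers, so that the servers can use ordinary floating-point operations. The two goals then compete. For example, suppose that a secret $s\in[-r,r]$ is sent to two servers as $s+n$ and $s-n$. To keep the distinguishing advantage below $\eta$, the noise $n$ must have size about $r/\eta$. Rounding to $v$ bits then causes an error of about $2^{-v}r/\eta$. The main result of [1] is a trade-off of this kind for general $D$ and $t$.

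This paper asks how the cost of privacy must grow with $t$. For noise of variance $\sigma^2$ per share, the bound stated in [1] on the mutual information leaked to $t$ servers is
$$\eta_c\le\log_2(1+t^2r^2/\sigma^2).\tag{1}$$
Its derivation uses a covariance formula that holds for $t+1$ servers, that is, for $D=1$. For $D\ge2$ and large $t$ the bound fails, because adjacent servers obtain an exponentially large signal-to-noise ratio (Remark 3). The later explicit bound of [5] is also exponential in $t$.

### A. Our contributions

Fix $0<\varepsilon\le1$ and let $K=(2D/\varepsilon)^{C/\varepsilon}$, where $C$ is an absolute constant. Our main result, Theorem 8, gives a protocol with $N\le(1+\varepsilon)Dt+1$ servers for which
$$\eta_c\le\log_2(1+Kt\,r^2/\sigma^2).$$
At distinguishing advantage $\eta$, its error on a monomial of degree $D$ is at most
$$(K\sqrt t\,r/\eta)^D\,2^{-(v+1)}.\tag{2}$$
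As in [1], each server receives one complex number per data entry and evaluates the polynomial once, and the master averages the answers. The order in $t$ is better even than the order $t^{(D+1)/2}$ that the bounds stated in [1] would give.

Stable decoding with stragglers was left as an open direction in [1]. Our protocol tolerates any $\ell$ stragglers with $N\le(1+\varepsilon)(Dt+\ell)+1$, and both bounds hold with $t+\ell/D$ in place of $t$.

We also prove two lower bounds for linear protocols with arbitrary noise. Theorem 10 shows that (2) is optimal up to the value of $K$, for $D\ge2$ and every $N$. Theorem 11 shows that for $D\ge3$ and $N=Dt+1$, no choice of code, evaluation points, or noise avoids a loss exponential in $t$.

### B. Related work

Analog Lagrange coded computing [4] extends [1] to batches and stragglers. Makkonen and Hollanti [5, Theorem 2] give an explicit collusion guarantee for analog Shamir sharing, with a noise variance exponential in $t$. Sharma, Borah, and Harshan [6] optimize the polynomial basis numerically while keeping the recovery threshold of [4]. For a single secret and $Dt+1$ servers, all these schemes fall under Theorem 11. For $\ell$ stragglers, the Vandermonde condition number bounds of [9] and [5] have the form $N^{\ell+O(1)}$. The works [7], [8] study a different trade-off, in which exact recovery is given up in order to use fewer servers.

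Secret sharing on algebraic curves over finite fields is due to Chen and Cramer [10]. We use its algebraic pattern, and the new part is the control of norms. That part combines three known ideas: passing from graph expansion to a spectral gap for covering surfaces [11], interpolation by $\bar\partial$-estimates with singular weights [12], and redistribution of excess mass as in the divisible sandpile [13]. Theorem 10 adapts the analysis of the orthogonal greedy algorithm [14]. Theorem 11 uses a rigidity property related to the characterization of Reed–Solomon codes in [15].

Section II describes the model and the protocol. Section III proves the interpolation lemma on which the analysis rests. Accuracy and privacy are treated in Sections IV and V, and the lower bounds in Section VI. Section VII concludes.

## II. Problem Formulation and the Protocol

A master holds $\mathbf s\in[-r,r]^d$ and wants $f(\mathbf s)$, where $f(\mathbf x)=\sum_\alpha a_\alpha\mathbf x^\alpha$ has total degree at most $D$. There are $N$ servers. At most $t$ collude and at most $\ell$ fail to answer.

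In a *linear protocol*, each entry $s$ of $\mathbf s$ is shared as
$$y_i=c_is+n_i,\qquad i\in[N].$$
The $c_i$ are public constants. The noise $\mathbf n\in\mathbb C^N$ has an arbitrary fixed distribution, is independent of the data, and is drawn afresh for each entry. Let $\mathbf y_i\in\mathbb C^d$ collect the shares of server $i$. For each set $J$ of at most $\ell$ stragglers, there must be fixed weights $b_i$, zero on $J$, such that
$$\sum_i b_if(\mathbf y_i)=f(\mathbf s)\quad\text{almost surely}\tag{3}$$
for all $d$, all $\mathbf s$, and all $f$ of degree at most $D$.

With $v$ bits of precision, server $i$ returns a value $z_i$ satisfying
$$|z_i-f(\mathbf y_i)|\le2^{-(v+1)}\sum_\alpha|a_\alpha\mathbf y_i^\alpha|.\tag{4}$$
The error $\Delta f(\mathbf s)$ is the largest value of $|\sum_ib_iz_i-f(\mathbf s)|$ allowed by (4). This includes the rounding of returned values considered in [1]. The master's arithmetic is treated as exact.

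Privacy is measured per entry by the mutual information security (MIS) and distinguishing security (DS) metrics of [1]:
$$\eta_c=\max_{|A|\le t}\sup_{P_S}I(S;Y_A),\qquad \eta_s=\max_{|A|\le t}\sup_{s,s'}D_{\rm TV}(P_{Y_A|S=s},P_{Y_A|S=s'}),$$
where the secrets lie in $[-r,r]$. Throughout, $C$ denotes a positive absolute constant whose value may change from line to line.

**The surface.** Let $p$ be a prime. The fundamental group of $\mathbb C\setminus\{0,4\}$, based at $1$, is freely generated by the circles $|x|=1$ and $|x-4|=3$. Let
$$x:X^\circ\to\mathbb C\setminus\{0,4\}$$
be the covering with sheets indexed by $\mathbb F_p$, on which these loops act by $j\mapsto j+1$ and $j\mapsto j^{-1}$, respectively. Here $0^{-1}=0$.

The covering is connected, and it extends to a branched covering of the sphere by a compact Riemann surface $\bar X$ [16, §8]. Put $X=\bar X\setminus x^{-1}(\infty)$, and let $\lambda$ be the pullback of planar area to $X$.

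Since $j\mapsto j+1$ is a single cycle, the region $\{|x|<4\}$ of $X$ is a disc with a coordinate $w$ satisfying $w^p=x$. Denote its center by $o$. Set
$$k=\lceil t/p\rceil+3,\qquad k'=\lceil\ell/p\rceil+3,\qquad M=Dk+k',\qquad N=pM.$$
The evaluation points $P_1,\dots,P_N$ are the solutions of $x^M=1$. In the coordinate $w$, they are the $N$-th roots of unity.

For an integer $j\ge1$, let $\mathcal H_j$ be the space of holomorphic functions on $X$ with
$$\|F\|_j^2=\int_X|F|^2(1+|x|^2)^{-j-1}d\lambda<\infty.$$
Note that $\|1\|_j^2=\pi p/j$.

**Lemma 1.** *Let $F\in\mathcal H_j$.*

*(a) We have $F=o(|x|^j)$ as $|x|\to\infty$, and $\dim\mathcal H_j\le jp$.*

*(b) We have $|F(P_i)|^2\le5^{j+1}\|F\|_j^2$ and $\frac1N\sum_i|F(P_i)|^2\le5^{j+1}\|F\|_j^2/p$.*

*(c) If $\Psi$ is holomorphic on $X$ and $\Psi=o(|x|^M)$, then $\frac1N\sum_i\Psi(P_i)=\Psi(o)$.*

*Proof.* (a) For $|x(P)|>8$, lift the disc of radius $|x(P)|/2$ about $x(P)$ through $P$. The mean value inequality bounds $|F(P)|^2/|x(P)|^{2j}$ by a constant depending on $j$ times a tail of the integral defining $\|F\|_j^2$. This proves the growth bound. Hence a nonzero $F$ is meromorphic on $\bar X$ with fewer than $jp$ poles, counted with multiplicity. It therefore has fewer than $jp$ zeros, which bounds the dimension.

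(b) Apply the mean value inequality on the lift through $P_i$ of the open disc of radius $1$ about $x(P_i)$, where $1+|x|^2\le5$. Each point of $X$ lies in at most $M$ of these lifts.

(c) The sum of $\Psi$ over the fiber of $\zeta$ is holomorphic for $\zeta\ne0,4$ and bounded near both points. It is therefore entire. By the growth assumption it is a polynomial of degree less than $M$. Its average over the $M$-th roots of unity equals its value at $0$, which is $p\Psi(o)$. ∎

Choose an orthonormal basis $F_1,\dots,F_L$ of $\{F\in\mathcal H_k:F(o)=0\}$, and define the $N\times L$ matrix $\mathbf G$ by
$$G_{ij}=\sigma\,5^{-(k+1)/2}F_j(P_i).$$
The noise is $\mathbf n=\mathbf G\boldsymbol\xi$, where $\boldsymbol\xi$ is a standard circular complex Gaussian vector. The sum $\sum_j|F_j(P_i)|^2$ is the squared norm of evaluation at $P_i$, so Lemma 1(b) gives $\mathbb E|n_i|^2\le\sigma^2$.

In the *truncated* protocol, $\boldsymbol\xi$ is conditioned on
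$$\frac1N\sum_i|n_i|^{2D}\le m^{2D},\qquad m=\sqrt{2D}\,\sigma.\tag{5}$$
Since $\mathbb E|n_i|^{2D}\le D!\,\sigma^{2D}\le m^{2D}/2$, this event has probability at least $1/2$.

> **Algorithm 1.** Private polynomial evaluation.
>
> *Encoding (master).* For each entry $s$, draw $\boldsymbol\xi$ and send $s+(\mathbf G\boldsymbol\xi)_i$ to server $i$.
>
> *Computation (server $i$).* Evaluate $f(\mathbf y_i)$ and return the result $z_i$.
>
> *Decoding (master).* If all servers answer, set $q=1$. Otherwise, let $q\in\mathcal H_{k'}$ have least norm subject to $q(o)=1$ and $q(P_i)=0$ for $i\in J$. Output $\frac1N\sum_{i\notin J}q(P_i)z_i$.

Lemma 4 below shows that $q$ exists. To verify (3), write $\mathbf y_i=\mathbf s+\mathbf F(P_i)$, where the entries of $\mathbf F$ lie in $\mathcal H_k$ and vanish at $o$. By Lemma 1(a), the function $q\cdot f(\mathbf s+\mathbf F)$ is $o(|x|^{k'+Dk})$. Its value at $o$ is $f(\mathbf s)$, so Lemma 1(c) gives (3).

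**Remark 1.** The surface is used only to define public matrices. Encoding takes one matrix–vector product per entry, with $L\le t+4p$. Truncation at most doubles the expected cost.

## III. An Interpolation Lemma

Both privacy and decoding require a function of small norm that equals $1$ at $o$ and vanishes at a given set of evaluation points. We construct it using two published results.

**Fact 1** (expansion; [17, Sections 2.2 and 4.5]). The graphs on $\mathbb F_p$ joining $j$ to $j\pm1$ and $j^{-1}$ form an expander family. Equivalently, for real numbers $(\gamma_j)$ with mean $\bar\gamma$,
$$\sum_j(\gamma_j-\bar\gamma)^2\le C\sum_j\big[(\gamma_{j+1}-\gamma_j)^2+(\gamma_{j^{-1}}-\gamma_j)^2\big].$$

**Fact 2** (Hörmander's estimate; [18, Corollary 5.3]). Let $\Phi\not\equiv-\infty$ be subharmonic on $X^\circ$, and let $g$ be smooth with compact support. Whenever the right side below is finite, there is a solution of $\partial u/\partial\bar x=g$ with
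$$\int_{X^\circ}\frac{|u|^2e^{-\Phi}}{1+|x|^2}\,d\lambda\le C\int_{X^\circ}|g|^2e^{-\Phi}(1+|x|^2)\,d\lambda.$$

This is the cited estimate for the form $g\,d\bar x\wedge dx$, with weight $\Phi+\log(1+|x|^2)$ and Kähler form $i\partial\bar\partial\log(1+|x|^2)$. It applies because noncompact Riemann surfaces are Stein.

Let $\mu$ be the restriction of $\frac4{15\pi}\lambda$ to $\{1/2<|x|<2\}$, so that $\mu$ has mass $p$. For real functions write
$$\langle g\rangle=\frac1p\int g\,d\mu,\qquad |g|_2=\langle g^2\rangle^{1/2},\qquad \mathcal E(g,g')=\frac1{4\pi}\int\nabla g\cdot\nabla g'\,d\lambda.$$
Let $\mathcal Lg=\frac1{4\pi}(\nabla^2g)\lambda$ in the sense of distributions. Both $\mathcal E$ and $\mathcal L$ are independent of the holomorphic coordinate, and so are defined on all of $\bar X$. In a local coordinate $\zeta$, we have $\mathcal L\log|\zeta|^2=\delta_0$.

**Lemma 2.** *There is an absolute constant $C_0$ such that every $g$ in the Sobolev space $H^1(\bar X)$ satisfies*
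$$\int(g-\langle g\rangle)^2d\mu\le C_0\,\mathcal E(g,g).$$

*Proof.* Independently of $p$, fix finitely many open discs in $\mathbb C\setminus\{0,4\}$ whose union is connected and covers the closed annulus and both generating loops. Let $U_0$ be one that contains $1$.

For a lift $U$ of one of these discs, let $g_U$ be the area mean of $g$ on $U$, and let $\mathcal E_U$ be its energy there. The planar Poincaré inequality gives $\int_U(g-g_U)^2d\lambda\le C\mathcal E_U$. Overlapping discs have their lifts matched one-to-one. Integrating over the overlap of matched lifts gives
$$(g_U-g_{U'})^2\le C(\mathcal E_U+\mathcal E_{U'}).$$

A fixed chain of overlapping discs has $p$ lifts. At each position, these use every lift of the corresponding disc once. Hence the squared differences between the first and last means, summed over the $p$ lifted chains, total at most $C\mathcal E(g,g)$.

Let $\gamma_j$ be the mean on the $j$-th lift of $U_0$. Chains following the two loops, together with Fact 1, give $\sum_j(\gamma_j-\bar\gamma)^2\le C\mathcal E(g,g)$. Chains from $U_0$ to the other discs then give $\sum_U(g_U-\bar\gamma)^2\le C\mathcal E(g,g)$. Adding the local Poincaré inequalities bounds $\int(g-\bar\gamma)^2d\mu$, which is at least the integral in the statement. ∎

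For the rest of this section, fix $A\subseteq[N]$ and put $\tau=|A|/p$. The next lemma spreads unit masses at the points of $A$ into a measure of bounded density, while controlling the potential at $o$.

**Lemma 3.** *There is a function $\phi\le0$ on $\bar X$, continuous away from $\{P_a:a\in A\}$, such that*
$$\mathcal L\phi=\sum_{a\in A}\delta_{P_a}-\beta\mu,\qquad 0\le\beta\le\tau+1,\qquad \phi(o)\ge-C(1+\tau\log M).$$
*Moreover, $\phi-\log|x-x(P_a)|^2$ is bounded near $P_a$ for each $a\in A$.*

*Proof.* **Step 1: local smoothing.** Let $U_a$ be the lift through $P_a$ of the disc of radius $1/2$ about $x(P_a)$. Put $\rho=2|x-x(P_a)|$. Define $g_a=\log\rho^2+1-\rho^2$ on $U_a$, and $g_a=0$ elsewhere. This function is nonpositive and is $C^1$ across $\partial U_a$, so
$$\mathcal Lg_a=\delta_{P_a}-15\cdot\mathbf 1_{U_a}\mu.$$
The function $e_0=15\sum_{a\in A}\mathbf 1_{U_a}$ satisfies $0\le e_0\le15M$ and $\langle e_0\rangle=\tau$.

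**Step 2: an averaging operator.** Since $\bar X$ is compact and connected, the form $\mathcal E(g,g')+\int gg'd\mu$ is bounded and coercive on $H^1(\bar X)$. Thus there is a bounded map $R:L^2(\mu)\to H^1(\bar X)$ defined by
$$\mathcal E(Re,g')+\int(Re)g'\,d\mu=\int eg'\,d\mu\quad\text{for all }g'\in H^1(\bar X).$$
Equivalently,
$$-\mathcal L(Re)=(e-Re)\mu.\tag{6}$$
We have $R1=1$. Testing with $g'=1$ gives $\langle Re\rangle=\langle e\rangle$. Testing with the negative part of $Re$ shows that $e\ge0$ implies $Re\ge0$. If $\langle e\rangle=0$, testing with $Re$ and applying Lemma 2 gives
$$|Re|_2\le\theta|e|_2,\qquad \theta=C_0/(1+C_0)<1.$$

**Step 3: moving the excess.** Choose a positive integer $T\le C\log M$ with $\theta^T\le1/(30M^2)$. Define
$$e_{j+1}=\max\{R^Te_j-\langle e_j\rangle,\,0\},\qquad j\ge0.$$
Then $|e_{j+1}|_2\le|R^T(e_j-\langle e_j\rangle)|_2\le\theta^T|e_j|_2$. Hence
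$$\sum_{j\ge0}\langle e_j\rangle\le\tau+2\theta^T|e_0|_2\le\tau+1/M.$$
The series $\psi=\sum_{j\ge0}\sum_{i=1}^TR^ie_j$ converges in $H^1(\bar X)$. Its sum is nonnegative and satisfies
$$\langle\psi\rangle\le T(\tau+1/M)\le C(1+\tau\log M).\tag{7}$$
Telescoping (6) gives
$$-\mathcal L\psi=\sum_j(e_j-R^Te_j)\mu=(e_0-\beta)\mu,$$
where
$$\beta=\sum_j(R^Te_j-e_{j+1})=\sum_j\min\{R^Te_j,\langle e_j\rangle\}\in[0,\tau+1].$$
The Laplacian of $\psi$ is bounded, so $\psi$ is continuous. Put $\phi=\sum_{a\in A}g_a-\psi$. It remains to bound $\phi(o)=-\psi(o)$.

**Step 4: the value at $o$.** For $1/2<\varrho<2$, let $\psi_\varrho$ be the mean of $\psi$ on the circle $|w|=\varrho^{1/p}$. Green's formula in the coordinate $w$ gives
$$\psi(o)=\psi_\varrho+\frac2p\int_{|x|<\varrho}\log\frac\varrho{|x|}\,(e_0-\beta)\,d\mu\le\psi_\varrho+2\tau\log4.$$
The measure $\mu$ is invariant under rotations of $w$, so $\langle\psi\rangle$ is a weighted average of the $\psi_\varrho$. Thus $\psi(o)\le\langle\psi\rangle+2\tau\log4$, and (7) finishes the proof. ∎

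Step 4 uses the fact that all sheets meet at $o$. The potential there is controlled by its average, however the points of $A$ cluster. This is why the cost per sheet in the next lemma does not grow with $p$.

**Lemma 4.** *For every integer $j\ge\tau+3$, there is $q\in\mathcal H_j$ with*
$$q(o)=1,\qquad q(P_a)=0\ \ (a\in A),\qquad \|q\|_j^2\le Cp\,M^{C\tau}.$$

*Proof.* Let $V(x)$ be the area average of $\log|x-\zeta|^2$ over the planar annulus $1/2<|\zeta|<2$. Then $|V-\log(1+|x|^2)|\le C$, and $\mathcal LV=\mu$ on $X$. By Lemma 3, the weight
$$\Phi=\phi+(\tau+1)V+\log|x(x-4)|^2$$
is subharmonic on $X^\circ$.

On the disc $\{|x|<1/2\}\subset X$, the function $\phi$ is harmonic. Hence there is a holomorphic function $\Theta$ on this disc with $|\Theta|^2=e^\phi\le1$. Fix a smooth cutoff $\chi(x)\in[0,1]$ that equals $1$ for $|x|\le1/4$ and $0$ for $|x|\ge1/3$.

Apply Fact 2 to $g=\Theta\,\partial\chi/\partial\bar x$. In the right side, $|\Theta|^2$ cancels $e^{-\phi}$, so the solution satisfies
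$$\int\frac{|u|^2e^{-\Phi}}{1+|x|^2}\,d\lambda\le C^{\tau+1}p.\tag{8}$$
The function $Q=\chi\Theta-u$ is holomorphic on $X^\circ$. Near $P_a$ we have $Q=-u$, while $e^{-\Phi}$ is comparable to $|x-x(P_a)|^{-2}$. Thus (8) forces $Q(P_a)=0$.

Near a point over $0$ or $4$, the function $u$ is holomorphic in a punctured neighborhood. In a local coordinate $\zeta$ centered there, the measure in (8) is comparable to $|\zeta|^{-2}$ times area. Hence $u$ extends holomorphically with value $0$. It follows that $Q$ is holomorphic on $X$ and $|Q(o)|^2=e^{\phi(o)}$.

Finally, $\phi\le0$ gives
$$e^{-\Phi}(1+|x|^2)^{-1}\ge C^{-\tau-1}(1+|x|^2)^{-\tau-4}.$$
Since $j+1\ge\tau+4$, (8) yields $\|u\|_j^2\le C^{\tau+1}p$. Also $\|\chi\Theta\|_j^2\le p$. Taking $q=Q/Q(o)$ and using the bound on $\phi(o)$ proves the lemma. ∎

## IV. Accuracy Analysis

We first apply Lemma 4 to the set of stragglers.

**Theorem 5.** *For every set of at most $\ell$ stragglers, the truncated protocol satisfies*
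$$\Delta f(\mathbf s)\le\kappa\,2^{-(v+1)}\sum_\alpha|a_\alpha|(r+m)^{|\alpha|},\qquad \kappa=CM^{C\ell/p}.$$
*Without truncation, the same bound holds for $\mathbb E\,\Delta f(\mathbf s)$.*

*Proof.* Lemmas 4 and 1(b) give $\frac1N\sum_i|q(P_i)|^2\le\kappa^2$. By (5), the shares of each entry have $L^{2D}$ norm at most $r+m$ under the uniform distribution on $[N]$. Hölder's inequality therefore gives
$$\frac1N\sum_i|q(P_i)|\,|\mathbf y_i^\alpha|\le\kappa(r+m)^{|\alpha|}\qquad(|\alpha|\le D).$$
Combine this with (3) and (4). For untruncated noise, take the same norms over both the index and the noise. ∎

**Remark 2.** When all servers answer, $q=1$ and one may take $\kappa=1$. Rounding the shares and the servers' intermediate results multiplies the right side of (4) by a factor depending only on how $f$ is evaluated. Rounding the shares cannot increase the leakage.

## V. Privacy Analysis

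We now apply the same lemma to the colluding servers, first with Gaussian noise and then with truncated noise.

### A. Privacy against colluding parties

**Theorem 6.** *Let $\Gamma=Cp\,M^{Ct/p}$. For every $A$ with $|A|\le t$, there is $\mathbf h\in\mathbb C^L$ such that*
$$\mathbf G_A\mathbf h=\mathbf 1,\qquad \|\mathbf h\|^2\le\Gamma/\sigma^2,\tag{9}$$
*where $\mathbf G_A$ consists of the rows indexed by $A$. With Gaussian noise,*
$$\eta_c\le\log_2(1+\Gamma r^2/\sigma^2).$$

*Proof.* Take $q\in\mathcal H_k$ from Lemma 4. The function $1-q$ vanishes at $o$ and equals $1$ at $P_a$ for $a\in A$. Let $\mathbf h$ be its coefficient vector in the basis $(F_j)$, multiplied by $5^{(k+1)/2}/\sigma$. Then $\mathbf G_A\mathbf h=\mathbf 1$. Since $k\le t/p+4$,
$$\sigma^2\|\mathbf h\|^2\le2\cdot5^{k+1}\big(\|1\|_k^2+\|q\|_k^2\big)\le\Gamma.$$
The coalition observes $\mathbf G_A(\boldsymbol\xi+S\mathbf h)$, which is a function of $\boldsymbol\xi+S\mathbf h$. Data processing and the Gaussian channel capacity [19] bound the leakage by $\log_2(1+r^2\|\mathbf h\|^2)$. ∎

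### B. Privacy with truncated noise

The set defined by (5) is convex. As a result, truncation costs only a constant factor in the DS bound.

**Theorem 7.** *With or without truncation, $\eta_s\le3r\sqrt\Gamma/\sigma$.*

*Proof.* Fix $A$ and take $\mathbf h$ from (9). Use real orthogonal coordinates $(a,\zeta)$ on $\mathbb C^L$, with $a\in\mathbb R$ in the direction of $\mathbf h$. Let $\rho(a,\zeta)$ be the density of $\boldsymbol\xi$, and let $\gamma(\zeta)$ be the untruncated Gaussian density of $\zeta$. Since (5) has probability at least $1/2$,
$$\rho(a,\zeta)\le2\gamma(\zeta)/\sqrt\pi.$$
By convexity, $\rho(\cdot,\zeta)$ is unimodal. Its variation is therefore at most twice its supremum, and
$$\frac12\iint|\rho(a+\delta,\zeta)-\rho(a,\zeta)|\,da\,d\zeta\le\frac{2|\delta|}{\sqrt\pi}.$$
Changing the secret shifts $\boldsymbol\xi+s\mathbf h$ in this direction by at most $2r\sqrt\Gamma/\sigma$. The claim follows from data processing and $4/\sqrt\pi<3$. ∎

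### C. The privacy–accuracy trade-off

Choosing $p$ now gives the main result.

**Theorem 8.** *Let $D,t\ge1$, $\ell\ge0$, and $0<\varepsilon\le1$. Put $\bar t=t+\ell/D$ and $K=(2D/\varepsilon)^{C/\varepsilon}$. There is a linear protocol with*
$$N\le(1+\varepsilon)(Dt+\ell)+1$$
*servers that tolerates any $\ell$ stragglers and has the following properties against any $t$ colluding servers.*

*(a) For every $\sigma>0$, its Gaussian version has noise variance at most $\sigma^2$ per share and*
$$\eta_c\le\log_2(1+K\bar t\,r^2/\sigma^2).$$

*(b) For every $0<\eta\le1$, there is a choice of $\sigma$ for which its truncated version has $\eta_s\le\eta$ and, for every realization of the noise,*
$$\Delta f(\mathbf s)\le K^D\,2^{-(v+1)}\sum_\alpha|a_\alpha|\big(\sqrt{\bar t}\,r/\eta\big)^{|\alpha|}.$$

*Proof.* Suppose first that $\varepsilon\bar t\ge16$. By Bertrand's postulate, there is a prime $p$ with $\varepsilon\bar t/16<p\le\varepsilon\bar t/8$. Then
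$$N\le Dt+\ell+4(D+1)p\le(1+\varepsilon)D\bar t.$$
Moreover, $M\le32D/\varepsilon$, $t/p\le16/\varepsilon$, and $\ell/p\le16D/\varepsilon$. Thus, for some $K_0=(2D/\varepsilon)^{C/\varepsilon}$,
$$\Gamma\le K_0\bar t,\qquad \kappa\le K_0^D.\tag{10}$$

If $\varepsilon\bar t<16$, use the encoder of [1] with $N=Dt+\ell+1$. That is, let $G_{ij}=\sigma\omega_i^j/\sqrt t$ for $j\in[t]$, where the $\omega_i$ are the $N$-th roots of unity. Put
$$q_A(w)=\prod_{a\in A}(1-w/\omega_a).$$
The weights $b_i=q_J(\omega_i)/N$ satisfy (3), because the polynomial being averaged has degree less than $N$. We have $|q_J(\omega_i)|\le2^\ell$, and for $|A|\le t$ the coefficient vector of $1-q_A$ has norm at most $2^t$. The proofs of Theorems 5–7 therefore apply with $\kappa=2^\ell$ and $\Gamma=t4^t$. Since $\bar t<16/\varepsilon$, (10) holds again.

Part (a) follows from Theorem 6. For (b), take $\sigma=3r\sqrt{K_0\bar t}/\eta$. Theorem 7 gives $\eta_s\le\eta$, and
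$$r+m\le\big(1+3\sqrt{2DK_0}\big)\sqrt{\bar t}\,r/\eta.$$
Theorem 5 gives the claim with $K=K_0(1+3\sqrt{2DK_0})$. ∎

**Remark 3.** Consider the encoder of [1] with $N=Dt+1$ and $D\ge2$, and let $A$ consist of $t$ consecutive servers. The matrix $\mathbf G_A$ is invertible, so they can compute $\boldsymbol\xi+s\mathbf h$, where
$$\frac\sigma{\sqrt t}\sum_{j=1}^th_jw^j=1-q_A(w).$$
Their evaluation points lie in a half circle. At the point opposite its midpoint, $|q_A|\ge2^{t/2}$. The Cauchy–Schwarz inequality gives $\sigma\|\mathbf h\|\ge2^{t/2}-1$. The coalition thus sees $s$ through Gaussian noise of variance at most $\sigma^2/(2^{t/2}-1)^2$, which contradicts (1) for large $t$.

## VI. Lower Bounds

Consider any linear protocol with $D\ge2$ and $\eta_s\le\eta\le1/2$, and suppose that all servers answer. Let $\bar\Delta$ be the expected value of $\Delta f(0)$ for $f(x)=x^D$, and put $\sigma_i^2=\mathbb E|n_i|^2$. By (4) and Jensen's inequality,
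$$\bar\Delta=2^{-(v+1)}\sum_i|b_i|\,\mathbb E|n_i|^D\ge2^{-(v+1)}W,\qquad W=\sum_i|b_i|\sigma_i^D.\tag{11}$$
Delete the servers with $b_i=0$. Also delete those with $\sigma_i=0$, since privacy forces their shares to be zero. We may assume that the remaining $\sigma_i$ are finite, as otherwise $\bar\Delta=\infty$.

Let $Z$ be the complex span of the support of $\mathbf n$, and put $\mathcal Q=\mathbf c+Z$. Apply (3) to $x_1\cdots x_D$. Since the entries use independent noise, multilinearity gives
$$\sum_ib_i\,q_1(i)\cdots q_D(i)=1\qquad(q_1,\dots,q_D\in\mathcal Q).\tag{12}$$
For each $A$ with $|A|\le t$, some $q\in\mathcal Q$ vanishes on $A$. Otherwise, a linear functional on $\mathbb C^A$ would annihilate the noise but not $\mathbf c_A$, revealing the secret. In particular, (12) forces $N\ge Dt+1$, since fewer servers could be covered by $D$ such sets.

**Lemma 9.** *Suppose that at most $t$ servers can compute $\gamma s+\xi$, where $\gamma$ is a constant and the law of $\xi$ does not depend on $s$. Then $(\mathbb E|\xi|^2)^{1/2}\ge|\gamma|r/(6\eta)$.*

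*Proof.* We may take $\gamma=1$. Comparing $s=r$ with $s=-r$ on half-planes shows that $\operatorname{Re}\xi$ lies in any half-open interval of length $2r$ with probability at most $\eta$. Let $j=\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$. The interval $(-jr,jr]$ has probability at most $1/2$, so $\mathbb E|\xi|^2\ge r^2/(32\eta^2)$. ∎

### A. Any number of servers

**Theorem 10.** *For $D\ge2$, every linear protocol with $\eta_s\le\eta\le1/2$ satisfies*
$$\bar\Delta\ge\Big(\frac{\sqrt t\,r}{6\eta}\Big)^D2^{-(v+1)}.$$

*Proof.* Write $\mathbb E[\mathbf n\mathbf n^*]=\mathbf G\mathbf G^*$. The range of $\mathbf G$ is $Z$, and its row $\mathbf G_i$ has norm $\sigma_i$. For $|A|\le t$, let $\mathbf h_A$ be the least-norm solution of $\mathbf G_A\mathbf h=\mathbf c_A$.

We build a coalition greedily from $A=\varnothing$. If $|A|<t$, apply (12) with every factor equal to $q=\mathbf c-\mathbf G\mathbf h_A$. Some $i$ satisfies $|q(i)|\ge\sigma_iW^{-1/D}$, and necessarily $i\notin A$.

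Put $A'=A\cup\{i\}$. The vector $\mathbf h_{A'}-\mathbf h_A$ lies in $\ker\mathbf G_A$, so it is orthogonal to $\mathbf h_A$. The row $\mathbf G_i$ maps it to $q(i)$. Consequently,
$$\|\mathbf h_{A'}\|^2\ge\|\mathbf h_A\|^2+W^{-2/D}.$$
After $t$ steps, $\|\mathbf h_A\|^2\ge tW^{-2/D}$.

Write $\mathbf h_A=\mathbf G_A^*\mathbf a$. The coalition can compute $\mathbf a^*y_A=\|\mathbf h_A\|^2s+\mathbf a^*\mathbf n_A$, whose noise has second moment $\|\mathbf h_A\|^2$. Lemma 9 gives $\|\mathbf h_A\|\le6\eta/r$. Hence $W\ge(\sqrt t\,r/(6\eta))^D$, and (11) completes the proof. ∎

### B. The minimum number of servers

**Theorem 11.** *For $D\ge3$, every linear protocol with $N=Dt+1$ and $\eta_s\le\eta\le1/2$ satisfies*
$$\bar\Delta\ge2^{(D-2)t/36-1}\Big(\frac r{12\eta}\Big)^D2^{-(v+1)}.$$

*Proof.* **Step 1: uniqueness.** For each $t$-set $A$, choose $q_A\in\mathcal Q$ vanishing on $A$. If the $t$-sets $A_1,\dots,A_D$ partition $[N]\setminus\{i\}$, then (12) reads
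$$b_i\,q_{A_1}(i)\cdots q_{A_D}(i)=1.\tag{13}$$
Thus $q_A(i)\ne0$ for $i\notin A$. Holding the other factors fixed shows that $q_A$ is unique. Hence restriction to any $t$-set is injective on $Z$.

For each $i$ and $A$, there is therefore a linear functional sending $\mathbf g_A$ to $g_i$ for all $\mathbf g\in Z$. Since $\mathbf c-q_A\in Z$, applying it to the shares of $A$ gives $(c_i-q_A(i))s+n_i$. Server $i$ itself holds $c_is+n_i$. Applying Lemma 9 to both gives $\sigma_i\ge|q_A(i)|r/(12\eta)$. By (11), it suffices to find $i$ with
$$|b_i|\max_A|q_A(i)|^D\ge2^{(D-2)t/36-1}.\tag{14}$$

**Step 2: coordinates.** Fix a $(t-1)$-set $B$, and write $B+a$ for $B\cup\{a\}$. Consider the vectors of $Z$ that vanish on $B$. This space contains the nonzero differences $q_{B+a}-q_{B+a'}$, and evaluation at any $i\notin B$ is injective on it. It is thus spanned by a vector $\mathbf g$ with $g_i\neq0$ for all $i\notin B$.

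Fix $a_0\notin B$, and put $x_i=q_{B+a_0}(i)/g_i$ for $i\notin B$. By uniqueness, $q_{B+a}=q_{B+a_0}-x_a\mathbf g$. Hence $q_{B+a}(i)=g_i(x_i-x_a)$, and the $x_i$ are distinct.

Let $i,a,a'\notin B$ be distinct, and let $B'$ be any $(t-1)$-set avoiding them. We claim that
$$\frac{q_{B'+a}(i)}{q_{B'+a'}(i)}=\frac{x_i-x_a}{x_i-x_{a'}}.\tag{15}$$
Exchanging $a$ and $a'$ between two blocks in (13) shows that the left side is the same for disjoint choices of $B'$. Since $N\ge3t$, some $(t-1)$-set avoids $B\cup B'\cup\{i,a,a'\}$. Comparing both $B$ and $B'$ with that set proves (15).

**Step 3: a cluster.** There are $(D-1)t+2$ points $x_i$. Let $\rho>0$ be the least radius of a closed disc that is centered at one of them and contains at least $(D-2)t+3$ of them. By minimality, each point has at least $t$ others at distance $\rho$ or more.

Cover the minimizing disc by $36$ squares of side $\rho/3$, and take $x_i$ in a square containing the most points. At least $(D-2)t/36-1$ other points lie within $\rho/2$ of $x_i$. Call them *near*.

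Let $A^*$ index the $t$ points farthest from $x_i$. Choose $a^*\in A^*$ and put $A_D=B+a^*$. Partition the indices outside $A_D\cup\{i\}$ into $t$-sets $A_1,\dots,A_{D-1}$.

For each $l<D$, turn $A_l$ into $A^*$ by exchanging elements of $A_l\setminus A^*$ for elements of $A^*\setminus A_l$, one at a time. By (15), no exchange decreases the modulus at $i$, and removing a near point at least doubles it. Every near point is removed exactly once. Therefore (13) gives
$$|b_i|\,|q_{A^*}(i)|^{D-1}|q_{A_D}(i)|\ge2^{(D-2)t/36-1},$$
which proves (14). ∎

Table I summarizes the bounds.

| Protocol | Servers | Error divided by $(r/\eta)^D2^{-v}$ |
|---|---|---|
| Any linear protocol, $D\ge3$ | $Dt+1$ | at least $2^{\Omega(t)}$ |
| Any linear protocol, $D\ge2$ | any number | $\Omega(t^{D/2})$ |
| Theorem 8 | at most $(1+\varepsilon)Dt+1$ | $O(t^{D/2})$ |

*Table I. Bounds for $f(x)=x^D$, with $D$ and $\varepsilon$ fixed and no stragglers.*

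## VII. Conclusion and Discussions

We determined the order of the privacy–accuracy trade-off for linear protocols of every fixed degree $D\ge2$. With $\lfloor(1+\varepsilon)Dt\rfloor+1$ servers, the precision that is necessary and sufficient to compute $x^D$ with error $\delta$ and distinguishing advantage $\eta\le1/2$ is
$$v=\frac D2\log_2t+D\log_2\frac r\eta+\log_2\frac1\delta+O_{D,\varepsilon}(1).$$
With $Dt+1$ servers and $D\ge3$, the first term must instead be at least linear in $t$.

Several questions remain. The constant $K$ is large, and we have neither implemented the protocol nor bounded the one-time cost of computing its public matrices. We do not know the optimal dependence on $\varepsilon$, or whether Theorem 11 has a counterpart for $D=2$. Finally, the lower bounds assume worst-case rounding, noise independent of the data, and a fixed decoder that is exact in infinite precision. They do not cover nonlinear encoders, approximate decoders, or decoders that use the master's private randomness.
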